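\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\>{\rangle}
\def\<{\langle}
\def\h{\mathcal{H}}
\def\e{\mathcal{E}}
\def\f{\mathcal{F}}
\def\n{\mathcal{N}}
\def\m{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\tr{\mathrm{tr}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\bf Super-activating the lifetime of null quantum memory cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum memory cell whose noise drives all states to a single stationary state preserves nothing in the long run, however many copies are used. We ask how long $n$ such cells can keep a qubit that is encoded once, left alone, and decoded once. For finite-dimensional noise that is invertible as a linear map, which includes every Lindblad evolution, we prove a gap: the lifetime is either bounded independently of $n$, or of order at least $\sqrt{\log n}$ and at most $\log n$. A linear-algebraic condition on the Kraus operators tells the two cases apart, and both occur. In the second case the quantum capacity after $t$ steps is at least $2^{-O(t^2)}$, although the coherent information of up to $2^{ct}$ cells, for some $c>0$, is doubly exponentially small in $t$. Our tool is a recursive entangled code. It also shows that the complement of the qubit depolarizing channel with small error probability $p$ has quantum capacity at least $2^{-O(\log^2(1/p))}$, whereas the bound of Leung and Watrous is exponentially small in $1/p$.
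\end{abstract}

\section{Introduction}
\noindent
A passive quantum memory receives no attention between writing and reading. In the simplest model it consists of $n$ cells, and the same quantum operation $\e$ acts independently on each cell in every time step. The information that survives forever is described by the noiseless subsystems of the noise \cite{kuperberg,blume}. Guan, Feng and Ying \cite{gfy} discovered that this information can be \emph{super-activated}: two purely classical cells may have a noiseless qubit. They also showed that no number of \emph{null} cells, which have only one stationary state, has one.

The limit of infinite time is now well understood. With arbitrary encoding and decoding, its capacities are determined by the eigenvalues of magnitude one and their eigenvectors, and they are additive \cite{frt,sd}. What collective use can still improve is the \emph{storage time}. For a cell that cannot keep a qubit forever, exponential convergence limits this time to $O(\log n)$. For a cell that becomes entanglement breaking after finitely many steps \cite{hrs,park}, it is bounded. Lower bounds are harder to obtain when $\e^t$ approaches a constant channel. Leung and Watrous \cite{lw} showed that a channel arbitrarily close to a constant one can have positive quantum capacity, and Siddhu \cite{siddhu} and Singh and Datta \cite{sd2} developed the mechanism, a logarithmic singularity of the entropy, into a general method. However, the resulting rates are exponentially small in the inverse distance from the constant channel. For a memory this means doubly exponentially small in $t$, which corresponds to a storage time of order $\log\log n$.

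In this paper, we show that entanglement across many cells does exponentially better. Suppose that a channel has two pure inputs such that the environment's state for the second is at most $C$ times its state for the first, while the receiver can recognize the second, without false alarms, with probability $1/C$. The singularity argument gives a rate $C^{-O(C)}$. We obtain the rate $C^{-O(\log C)}$, in every finite dimension (Theorem~\ref{thm_amp}). We then consider all \emph{nonsingular} cells, that is, those for which $\e$ is invertible as a linear map. If such a cell converges to a constant channel, then either one of its powers is antidegradable and its lifetime is bounded, or our code applies and $n$ cells keep a qubit for a time $\Omega(\sqrt{\log n})$ (Theorem~\ref{thm_main}). The coherent information of small blocks of cells cannot give this rate (Theorem~\ref{thm_block}). We do not determine the exact order of the lifetime between $\sqrt{\log n}$ and $\log n$.

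Several ingredients come from earlier work. Sending a purifying system through an unreliable side channel is the idea of Smith and Yard \cite{sy}. Bhalerao et al.\ \cite{bhalerao} let the channel itself serve as this side channel, and obtained a fixed-dimension version of the result of \cite{cubitt} that unboundedly many uses may be needed to detect capacity. The asymmetry between supports described above was used for private communication by Zhu and Wang \cite{zw}. Hiding one state among many copies of another is the idea of the convex-split lemma \cite{adj}, and collective excitations of many channel uses are treated as bosonic modes in \cite{ahmed}. The new step is Lemma~\ref{lem_reset}, which resets the cost of hiding and so permits a recursion.

\section{Quantum memory and its lifetime}
\noindent
All spaces are finite-dimensional and logarithms are binary. A \emph{channel} is a completely positive (CP) and trace-preserving map. A \emph{memory cell} is a channel $\e$ from $B(\h)$ to itself, where $d=\dim\h\geq2$. It is \emph{nonsingular} if it is invertible as a linear map; the inverse need not be positive. Every cell $e^{\mathcal L}$ generated by a Lindbladian is nonsingular. We fix an error $0<\varepsilon<1/4$. Implied constants may depend on $\varepsilon$ and, in statements about a fixed cell, on the cell.

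\begin{definition}
A channel \emph{keeps a qubit} if, composed with some encoding and decoding channels, it acts on a qubit with entanglement fidelity at least $1-\varepsilon$. The \emph{lifetime} of $n$ copies of a cell $\e$ is
$$T(n)=\sup\{t\geq 0 : (\e^t)^{\otimes n}\ \textrm{keeps a qubit}\}.$$
\end{definition}

The lifetime is nondecreasing in $n$. A qubit kept for $t$ steps can be kept for fewer steps, because the decoder can apply the missing ones.

A channel $\n$ has a Stinespring isometry $V$ into $\h_{\rm out}\otimes\h_{\rm env}$, and tracing out $\h_{\rm out}$ gives its complement $\n^c$. Its coherent information is $I(\n)=\max_\rho I(\rho,\n)$, where $I(\rho,\n)=S(\n(\rho))-S(\n^c(\rho))$, and its quantum capacity is $Q(\n)=\sup_n I(\n^{\otimes n})/n$ \cite{devetak}. Write $h_2$ for the binary entropy. Since $1-h_2(0.1)-0.1\log3>1/3$, the hashing bound gives
\begin{equation}\label{eq_hash}
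Q(\n)\geq \frac1{3n}\quad\textrm{if $\n^{\otimes n}$ keeps a qubit with $\varepsilon=0.1$.}
\end{equation}
A channel is \emph{antidegradable} if and only if it equals both marginals of some channel with two outputs \cite{ml}. This property passes to tensor products and to compositions with other channels. Such a channel does not keep a qubit. Indeed, two Bell projectors sharing one qubit have a sum of norm $3/2$, so the fidelity is at most $3/4$.

We recall the asymptotic structure of a cell \cite[Proposition 6.3 and Theorem 6.16]{wolf}. The spectral projection $\mathcal P$ of $\e$ for the eigenvalues of magnitude one is a channel, and $\e^t-\e^t\mathcal P$ tends to zero exponentially fast. For a suitable decomposition $\h=\bigoplus_{k=1}^m(\h_{A_k}\otimes\h_{B_k})\oplus\h_0$, the range of $\mathcal P$ is
$$\bigoplus_{k=1}^m\big(B(\h_{A_k})\otimes\sigma_k\big)\oplus0,$$
where $\sigma_k$ is a full-rank state on $\h_{B_k}$. On this range, $\e$ permutes the sectors and acts unitarily on the factors $\h_{A_k}$. Let $d_k=\dim\h_{A_k}$. The cell is \emph{mixing} if $m=d_1=1$, that is, if $\e^t$ converges to a constant channel. These are the null cells of period one in the terminology of \cite{gfy}. The other nonsingular cells are easy to treat, and we record the answer first. Its first two parts are standard; compare \cite{frt,sd}.

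\begin{theorem}\label{thm_easy}
Let $\e$ be a memory cell.
\begin{enumerate}
\item[(1)] If some $d_k\geq2$, then $T(n)=\infty$ for all $n\geq1$.
\item[(2)] If all $d_k=1$, then $T(n)=O(\log n)$.
\item[(3)] If all $d_k=1$, $m\geq2$ and $\e$ is nonsingular, then $T(n)=\Theta(\log n)$.
\end{enumerate}
\end{theorem}
{\it Proof.} For (1), store the qubit in $\h_{A_k}$. For (2), the channel $\e^t\mathcal P$ measures its input and prepares one of the $\sigma_k$, so its tensor powers achieve fidelity at most $1/2$. Hence $(\e^t)^{\otimes n}$ achieves at most $1/2+n\|\e^t-\e^t\mathcal P\|_\diamond$.

For (3), encode $|1\>,|2\>$ as unit vectors $v_1,v_2$ of two different sectors. The Kraus operators of $\e^t$ map them into two different sectors. Take a singular value decomposition $\e^t(|v_1\>\<v_2|)=\sum_js_j|a_j\>\<b_j|$ with $s_j>0$. As $\e$ is invertible, $\gamma=\sum_js_j\geq2^{-O(t)}$. Complete the operators $|1\>\<a_j|+|2\>\<b_j|$, by rank-one Kraus operators, to a channel that sends the two sectors to $|1\>$ and $|2\>$. The qubit then suffers only a phase flip, with probability $(1-\gamma)/2$. A repetition code of length $O(\gamma^{-2})$ reduces this probability to $\varepsilon$.
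\hfill $\Box$

\section{Amplification for storing quantum information}
\noindent
The repetition code above relies on a perfectly preserved classical bit, which a mixing cell does not have. In this section we construct a code that works without one, for a general channel.

\begin{theorem}\label{thm_amp}
Let $\n$ be a channel and $C\geq2$. Suppose that there are pure input states $\alpha,\alpha'$ such that
$$\n^c(\alpha')\leq C\,\n^c(\alpha)\qquad\textrm{and}\qquad\tr\big[(I-P)\n(\alpha')\big]\geq1/C,$$
where $P$ is the projection onto the support of $\n(\alpha)$. Then $\n^{\otimes n}$ keeps a qubit for some $n\leq2^{O(\log^2C)}$, and $Q(\n)\geq2^{-O(\log^2C)}$. The implied constants do not depend on $\n$ or on its dimensions.
\end{theorem}

We work with subspaces $\cU\subseteq\h_{\rm out}\otimes\h_{\rm env}$, such as the range of a Stinespring isometry. In a tensor product of such subspaces, the output factors are grouped together. An operator is \emph{local} if it acts only on the output factor, which it may map to another space. A subscript on a single-copy operator indicates the copy on which it acts.

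\begin{definition}
Let $\psi,\phi\in\cU$ be unit vectors with $\phi=g\psi$, where $g$ is local and $\|g\|^2\leq C$.
\begin{itemize}
\item They form a \emph{$(\mu,C)$-seed}, where $\mu>0$, if there is a local contraction $Z$ with $Z\psi=0$ and $\|Z\phi\|^2\geq\mu$. A \emph{$C$-seed} is a $(1/C,C)$-seed.
\item They form a \emph{reversible $C$-seed} if there is a local $h$ with $\|h\|^2\leq C$, $h\psi=0$ and $h\phi=\psi$.
\end{itemize}
Orthonormal vectors $w_1,\dots,w_D\in\cU$ form a \emph{$(D,p)$-code} if there are a local contraction $R$ and a vector $\xi$ with $\|\xi\|^2\geq p$ such that $Rw_y=|y\>\otimes\xi$ for all $y$.
\end{definition}

A reversible $C$-seed is a $C$-seed, with $Z=h/\sqrt C$. A $(D,p)$-code lets the receiver recover a $D$-dimensional system exactly, with heralded success probability at least $p$.

Given a $(\mu,C)$-seed, let $P$ be the projection onto the support of the output marginal of $\psi$. Then $ZP=0$, so $\|(I-P)\phi\|^2\geq\mu$. Using the contraction $I-P^{\otimes K}$, we see that
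\begin{equation}\label{eq_rep}
(\psi^{\otimes K},\phi^{\otimes K})\ \textrm{is a}\ \big(1-(1-\mu)^K,\,C^K\big)\textrm{-seed}.
\end{equation}
The next lemma turns a seed into a code by hiding one $\phi$ among many copies of $\psi$.

\begin{lemma}\label{lem_code}
Suppose that $\cU$ contains a $(\mu,C)$-seed. Let $D\geq1$, $0<\theta<1$ and $M=\lceil4DC/(\theta^3\mu^2)\rceil$. Then $\cU^{\otimes DM}$ contains a $(D,(1-\theta)^2\mu)$-code.
\end{lemma}
{\it Proof.} The vector $\phi-\<\psi|\phi\>\psi$ has the same image under $Z$ as $\phi$, so its squared norm lies in $[\mu,1]$. Replacing $\phi$ by its normalization, we may assume that $\phi\perp\psi$ and $\|g\|^2\leq4C/\mu$. Put
$$k=(I-P)gP,\qquad J=k^\dagger k,\qquad \nu=\<\psi|J|\psi\>=\|(I-P)\phi\|^2\geq\mu.$$
Divide $DM$ copies into groups $X_1,\dots,X_D$ of size $M$. Let $\Omega=\psi^{\otimes DM}$, $\mathbf P=P^{\otimes DM}$ and
$$\Gamma_y=\frac1{\sqrt M}\sum_{x\in X_y}g_x,\qquad A_y=\frac1{\sqrt M}\sum_{x\in X_y}k_x\mathbf P,\qquad \bar J_y=\frac1M\sum_{x\in X_y}J_x\mathbf P.$$
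The vectors $w_y=\Gamma_y\Omega$ are orthonormal and belong to $\cU^{\otimes DM}$. From $k^\dagger P=0$ and $k^\dagger gP=J$ we get
\begin{equation}\label{eq_modes}
A_y^\dagger\mathbf P=0,\qquad A_y^\dagger\Gamma_{y'}\mathbf P=A_y^\dagger A_{y'}=\delta_{yy'}\bar J_y .
\end{equation}
The $\bar J_y$ commute. Let $\Pi$ be their joint spectral projection for the event that $\bar J_y\geq(1-\theta)\nu$ for all $y$. In the state $\Omega$, each $\bar J_y$ is an average of $M$ independent variables with values in $[0,4C/\mu]$ and mean $\nu$, hence with variance at most $4C\nu/\mu$. Chebyshev's inequality and a union bound give $\|\Pi\Omega\|^2\geq1-\theta$. Define
$$R_y=\sqrt{(1-\theta)\nu}\;\bar J_y^{-1}\Pi A_y^\dagger,\qquad R=\sum_y|y\>\otimes R_y,$$
where the inverse is taken on the range of $\Pi$. By Eq.(\ref{eq_modes}), $R_yR_{y'}^\dagger=\delta_{yy'}(1-\theta)\nu\bar J_y^{-1}\Pi$, so $R$ is a contraction. Also by Eq.(\ref{eq_modes}), $Rw_y=|y\>\otimes\sqrt{(1-\theta)\nu}\,\Pi\Omega$.
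\hfill $\Box$

Taking $K$ of order $1/\mu$ in Eq.(\ref{eq_rep}) and applying Lemma~\ref{lem_code} already gives a good code, but its length is $C^{O(1/\mu)}$. This is the exponential cost of the singularity argument. We avoid it by turning a code back into a seed. The second parameter of the new seed does not depend on how the code was made.

\begin{lemma}\label{lem_reset}
Suppose that $\cU$ contains a reversible $C$-seed, and let $D=\lceil16C\rceil+1$. If $\cU'$ contains a $(D,p)$-code, then $\cU'\otimes\cU^{\otimes D}$ contains a $(p/2,DC)$-seed.
\end{lemma}
{\it Proof.} Let $\Omega=\psi^{\otimes D}$ and consider the unit vectors
$$\psi'=\frac1{\sqrt D}\sum_{y=1}^Dw_y\otimes g_y\Omega,\qquad\phi'=w_1\otimes\Omega$$
of $\cU'\otimes\cU^{\otimes D}$. Since $h_1g_y\Omega=\delta_{1y}\Omega$, we have $\phi'=\sqrt D\,h_1\psi'$, and $\|\sqrt D\,h_1\|^2\leq DC$.

Let $F$ be the projection onto the range of the local operator $\Gamma=\sum_y|y\>\otimes g_y$. Let $Z$ apply $R$ to the first factor, and then apply $I-F$ to the recovered register $|y\>$ together with the last $D$ outputs. This is a local contraction. Up to the order of the factors,
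$$Z\psi'=D^{-1/2}\,\xi\otimes(I-F)\Gamma\Omega=0,\qquad Z\phi'=\xi\otimes(I-F)(|1\>\otimes\Omega).$$
It remains to show that $\|F(|1\>\otimes\Omega)\|^2\leq1/2$. We have $F=\lim_{\tau\downarrow0}\Gamma(\Gamma^\dagger\Gamma+\tau)^{-1}\Gamma^\dagger$ and $\Gamma^\dagger\Gamma=g_1^\dagger g_1+N$, where $N=\sum_{y\geq2}g_y^\dagger g_y$ does not act on the first copy. For a number $s>0$, $g(g^\dagger g+s)^{-1}g^\dagger\leq C/(C+s)$. Therefore
$$\|F(|1\>\otimes\Omega)\|^2=\lim_{\tau\downarrow0}\<\Omega|g_1(g_1^\dagger g_1+N+\tau)^{-1}g_1^\dagger|\Omega\>\leq\<\Omega|C(C+N)^{-1}|\Omega\>.$$
In the state $\Omega$, $N$ is a sum of $D-1\geq16C$ independent variables with values in $[0,C]$ and mean $\|g\psi\|^2=1$. By Chebyshev's inequality, $N<(D-1)/2$ has probability at most $4C/(D-1)\leq1/4$. Otherwise $C/(C+N)\leq1/9$. The last expectation is thus at most $1/4+1/9<1/2$.
\hfill $\Box$

\begin{lemma}\label{lem_rec}
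If $\cU$ contains a reversible $C$-seed with $C\geq2$, then $\cU^{\otimes n}$ contains a $(2,1-\varepsilon/2)$-code for some $n\leq2^{O(\log^2C)}$.
\end{lemma}
{\it Proof.} Let $D$ be as in Lemma~\ref{lem_reset} and $C_*=DC$. Suppose that $\cU^{\otimes n}$ contains a $(\mu,C_*)$-seed with $1/C\leq\mu\leq1/32$. Then $1-(1-\mu)^{32}\geq16\mu$. Applying Eq.(\ref{eq_rep}) with $K=32$, Lemma~\ref{lem_code} with $\theta=1/2$, and Lemma~\ref{lem_reset} with the original reversible seed, we obtain in turn
$$(\mu,C_*)\textrm{-seed}\ \longrightarrow\ (16\mu,C_*^{32})\textrm{-seed}\ \longrightarrow\ (D,4\mu)\textrm{-code}\ \longrightarrow\ (2\mu,C_*)\textrm{-seed}.$$
The last seed lies in $32DMn+D$ copies of $\cU$, where $M\leq C^{O(1)}$. So one round doubles $\mu$ and multiplies $n$ by at most a fixed power of $C$.

Start with $n=1$ and $\mu=1/C$. After at most $\log C$ rounds we have $\mu>1/32$. Now use Eq.(\ref{eq_rep}) with $K=\lceil32\ln(6/\varepsilon)\rceil$, and Lemma~\ref{lem_code} with two groups and $\theta=\varepsilon/6$. This costs one more factor $C^{O(1)}$ and gives success probability at least $(1-\varepsilon/6)^3\geq1-\varepsilon/2$.
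\hfill $\Box$

Every step of this recursion is exact, so no error accumulates from round to round. An approximation is needed only to make the initial seed reversible. We say that a subspace $\cU'$ is \emph{$\delta$-close to} $\cU$ if every unit vector of $\cU'$ is within distance $\delta$ of $\cU$. These errors add along a chain of subspaces. By telescoping the projection onto $\cU^{\otimes n}$, the subspace $\cU'^{\otimes n}$ is then $n\delta$-close to $\cU^{\otimes n}$.

\begin{lemma}\label{lem_rev}
Let $C$ be larger than an absolute constant, and let $M=\lceil128C^7\rceil$. If $\cU$ contains a $C$-seed, then there is a reversible $C^{10}$-seed whose span is $e^{-C}$-close to $\cU^{\otimes M}$.
\end{lemma}
{\it Proof.} Use the notation of the proof of Lemma~\ref{lem_code} with a single group of $M$ copies and $\theta=1/2$. Here $0\leq J\leq4C^2$ and $\nu\geq1/C$. Hoeffding's inequality gives
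$$\|\Omega-\Pi\Omega\|^2\leq\exp\big(-M/(32C^6)\big)\leq e^{-4C}.$$
Put $\psi'=\Pi\Omega$, $\phi'=\Gamma\psi'$ and $h=\bar J^{-1}\Pi A^\dagger$. As $\mathbf P\psi'=\psi'$, Eq.(\ref{eq_modes}) shows that $h\psi'=0$, $h\phi'=\psi'$ and $\|h\|^2\leq2C$. Moreover, $\|\Gamma\|^2\leq4C^2M=O(C^9)$. The vectors $\psi',\phi'$ are within $O(C^5e^{-2C})$ of the orthonormal vectors $\Omega,\Gamma\Omega\in\cU^{\otimes M}$. Normalizing them proves the lemma.
\hfill $\Box$

\begin{lemma}\label{lem_robust}
There is a constant $b$, depending only on $\varepsilon$, with the following property. Let $\cV$ be the range of a Stinespring isometry of a channel $\n$, and let $C\geq2$. If the span of a $C$-seed is $2^{-b\log^2C}$-close to $\cV^{\otimes\ell}$, then $\n^{\otimes n}$ keeps a qubit for some $n\leq\ell\,2^{b\log^2C}$.
\end{lemma}
{\it Proof.} A $C$-seed is a $C'$-seed for all $C'\geq C$. So, at the cost of increasing $b$, we may assume that $C$ is large. Let $\cU$ be the span of the seed, and $\cU'$ the span of the reversible seed given by Lemma~\ref{lem_rev}. By Lemma~\ref{lem_rec}, $\cU'^{\otimes N}$ contains a $(2,1-\varepsilon/2)$-code with $MN\leq2^{O(\log^2C)}$. Its span is $\delta$-close to $\cV^{\otimes n}$, where $n=\ell MN$ and
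$$\delta=Ne^{-C}+MN2^{-b\log^2C}\leq\varepsilon/4$$
for $b$ and $C$ large enough.

Let $W:|y\>\mapsto w_y$ be the isometry of the code, and $F$ the projection onto $\cV^{\otimes n}$. The isometry $W'=FW(W^\dagger FW)^{-1/2}$ satisfies $\|W'-W\|\leq2\delta$. Its range lies in $\cV^{\otimes n}$, so it is an isometric encoder followed by the Stinespring isometry of $\n^{\otimes n}$. To decode, complete $R$ to a channel and keep only the recovered qubit. This has fidelity at least $1-\varepsilon/2$ for $W$, and hence at least $1-\varepsilon/2-2\delta\geq1-\varepsilon$ for $W'$.
\hfill $\Box$

\medskip\noindent
{\it Proof of Theorem~\ref{thm_amp}.} Let $\psi,\phi\in\cV$ be the images of the two input vectors. Regard them as matrices whose rows are indexed by the output. The first hypothesis reads $\phi^\dagger\phi\leq C\psi^\dagger\psi$. So $\psi v\mapsto\phi v$ is well defined on the range of $\psi$, and extending it by zero gives a local $g$ with $g\psi=\phi$ and $\|g\|^2\leq C$. With $Z=I-P$ we have a $C$-seed. Apply Lemma~\ref{lem_robust} and Eq.(\ref{eq_hash}).
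\hfill $\Box$

\section{Super-activation of mixing memory cells}
\noindent
We now return to memory cells. The following example shows that Theorem~\ref{thm_amp} can apply to all powers of a mixing cell.

\begin{example}\label{ex_reset}\rm
A cell consists of two qubits. Each decays from $|1\>$ to $|0\>$, and a decay of the first also resets the second. With $0<\eta<1$ and $D_\eta=|0\>\<0|+\sqrt\eta\,|1\>\<1|$, the Kraus operators of $\e_\eta$ are
\begin{align*}
K_0&=D_\eta\otimes D_\eta,& K_1&=\sqrt{1-\eta}\;D_\eta\otimes|0\>\<1|,\\
K_2&=\sqrt{1-\eta}\;|00\>\<10|,& K_3&=\sqrt{1-\eta}\;|00\>\<11|.
\end{align*}
We have $\e_\eta\e_{\eta'}=\e_{\eta\eta'}$, so this is a Lindblad evolution, and all states converge to $|00\>$. For $V=\sum_iK_i\otimes|i\>$,
\begin{align*}
\psi=V|11\>&=\eta\,|11\>|0\>+\sqrt{\eta(1-\eta)}\,|10\>|1\>+\sqrt{1-\eta}\,|00\>|3\>,\\
\phi=V|01\>&=\sqrt\eta\,|01\>|0\>+\sqrt{1-\eta}\,|00\>|1\>.
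\end{align*}
This is a $(1/\eta)$-seed, with $g=\eta^{-1/2}|0\>\<1|\otimes I$ and $Z=|01\>\<01|$. Replacing $\eta$ by $\eta^t$, we find that $2^{O(t^2)}$ cells keep a qubit for $t$ steps. Without the reset, the cell would be two amplitude damping channels, which are antidegradable once $\eta^t\leq1/2$.
\end{example}

To decide which cells behave in this way, let $\cK_t$ be the linear span of the Kraus operators of $\e^t$.

\begin{lemma}\label{lem_alg}
If $\e$ is nonsingular, then there are an integer $s\geq1$, an invertible $G\in\cK_s$ and an algebra $\cA\subseteq B(\h)$ containing $I$ such that $\cK_{st}=G^t\cA=\cA G^t$ for all $t\geq1$.
\end{lemma}
{\it Proof.} See the Appendix. \hfill $\Box$

We fix such a choice and call $\cA$ the \emph{noise algebra}. It need not be closed under adjoints.

\begin{definition}
The \emph{slices} of a linear map $W:\h\to\h\otimes\h$ are the operators $(I\otimes\<v|)W$ and $(\<v|\otimes I)W$ for $v\in\h$. Let $\cW$ be the space of maps all of whose slices lie in $\cA$. We say that $\cA$ \emph{splits} if it is spanned by the slices of the elements of $\cW$.
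\end{definition}

Given $\cA$, this condition is checked by solving linear equations. An algebra spanned by rank-one operators splits, since $|u\>\<v|$ spans the slices of $(|u\>\otimes|u\>)\<v|$. Our main result on memory cells is the following.

\begin{theorem}\label{thm_main}
Let $\e$ be a nonsingular mixing memory cell with noise algebra $\cA$.
\begin{enumerate}
\item[(1)] If $\cA$ splits, then some power of $\e$ is antidegradable, and $T(n)$ is bounded.
\item[(2)] If $\cA$ does not split, then $Q(\e^t)\geq2^{-O(t^2)}$ for all $t\geq1$, and there are $c_1,c_2>0$ such that for all large $n$,
$$c_1\sqrt{\log n}\leq T(n)\leq c_2\log n .$$
\end{enumerate}
\end{theorem}
{\it Proof.} By monotonicity in time, we may replace $\e$ by $\e^s$, so that $\cK_t=G^t\cA=\cA G^t$. Part (1) is proved in the Appendix, and the upper bound in (2) is Theorem~\ref{thm_easy}(2). Suppose that $\cA$ does not split. By Eq.(\ref{eq_hash}) and monotonicity, it suffices to show that $2^{O(t^2)}$ cells keep a qubit for $t$ steps when $t$ is large.

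Choose linearly independent Kraus operators $K_i$ of $\e$. Let $V=\sum_iK_i\otimes|i\>$, and let $\cV$ be its range. We extract two finite configurations from $\cV$, transport them to time $t$, and combine them into a seed.

\smallskip\noindent{\it Step 1: a heralded system.}
Write $I$ as a sum of primitive idempotents $e_j$ of $\cA$. If all of them had rank one, then $\cA=\sum_je_j\cA$ would be spanned by rank-one operators and would split. So one of them, $e$, has rank at least two. As $e$ is primitive, $e\cA e$ is the sum of $\mathbb Ce$ and a nilpotent ideal. Choose a basis $v_0,v_1,\dots$ of $e\h$ in which this ideal is strictly upper triangular, and let $f_j$ be the dual functionals composed with $e$. Then
$$f_0(av_0)=f_1(av_1)\quad\textrm{and}\quad f_1(av_0)=0\qquad\textrm{for all }a\in\cA.$$
Consider the vectors $Vv_0\otimes Vv_1$ and $Vv_1\otimes Vv_0$, and the local functionals $f_0G^{-1}\otimes f_1G^{-1}$ and $f_1G^{-1}\otimes f_0G^{-1}$. Each functional maps the corresponding vector to $\zeta\otimes\zeta$ and annihilates the other, where $\zeta=\sum_if_0(G^{-1}K_iv_0)|i\>$. We have $\zeta\neq0$ because $G\in\cK_1$. Let $q=d^2$. Taking tensor powers, we obtain an integer $\ell$, vectors $u_0,\dots,u_q\in\cV^{\otimes\ell}$ and local functionals $R_0,\dots,R_q$ with
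\begin{equation}\label{eq_herald}
R_au_{a'}=\delta_{aa'}\,\xi,\qquad\xi\neq0 .
\end{equation}

\smallskip\noindent{\it Step 2: a signal hidden by several vectors.}
If all slices of a map $W$ lie in $\cK_1$, then $(G^{-1}\otimes G^{-1})W\in\cW$. Since $\cA$ does not split, the slices of all such $W$ lie in one proper subspace $\cK'\subset\cK_1$. Write $\perp$ for annihilators under the bilinear form $\tr(KX)$, and choose $Y\in\cK'^\perp\setminus\cK_1^\perp$. Put $V_j=(\<j|\otimes I)V$ for $j=1,\dots,d$.

Suppose that $L:\h_{\rm env}\to\h$ satisfies $\tr(LV_kX)=0$ for all $k$ and all $X\in\cK_1^\perp$. Then $LV_k\in\cK_1$ for all $k$, so all slices of $(I\otimes L)V$ lie in $\cK_1$. Hence $LV_j\in\cK'$ and $\tr(LV_jY)=0$ for all $j$. By linear duality, there are $X_{jk}\in\cK_1^\perp$ with $V_jY=\sum_kV_kX_{jk}$, that is,
$$VY=\sum_{j,k}(|j\>\<k|\otimes I)\,VX_{jk}.$$
For $X\in B(\h)$, let $\widehat X=\sum_{r=1}^du_r\otimes VX|r\>\in\cV^{\otimes(\ell+1)}$. The local functional $\beta=\sum_{r=1}^dR_r\otimes\<r|$ satisfies $\beta\widehat X=\xi\otimes\sum_i\tr(K_iX)|i\>$. Number the pairs $(j,k)$ by $a=1,\dots,q$. Put $x_a=\widehat X_{jk}$ and $z=\widehat Y$, and let $\gamma_a$ be $|j\>\<k|$ on the last output. Then
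\begin{equation}\label{eq_mixed}
z=\sum_{a=1}^q\gamma_ax_a,\qquad\beta x_a=0,\qquad\beta z\neq0 .
\end{equation}

\smallskip\noindent{\it Step 3: transport to time $t$.}
Let $\mathcal G(X)=GXG^\dagger$, and write $\leq$ between maps when their difference is CP. The maps $\e^2$ and $\mathcal G\e$ have the same Kraus span, so $\lambda^{-1}\mathcal G\e\leq\e^2\leq\lambda\mathcal G\e$ for some $\lambda\geq1$. By induction,
$$\lambda^{-(t-1)}\mathcal G^{t-1}\e\leq\e^t\leq\lambda^{t-1}\mathcal G^{t-1}\e .$$
Expand $\e^t$ in the linearly independent Kraus operators $G^{t-1}K_i$ of $\mathcal G^{t-1}\e$. The eigenvalues of its coefficient matrix lie between $\lambda^{-(t-1)}$ and $\lambda^{t-1}$. Thus $\e^t$ has a Stinespring isometry $(G^{t-1}\otimes F_t)V$ with $\|F_t^{\pm1}\|^2\leq\lambda^{t-1}$. Let $\cV_t$ be its range.

Apply $G^{t-1}\otimes F_t$ to every factor of the vectors $u_a,x_a,z$. Compose $R_a$ and $\beta$ with $G^{-(t-1)}$ on every output, and conjugate $\gamma_a$ by $G^{t-1}$. Eqs.(\ref{eq_herald}) and (\ref{eq_mixed}) remain true, with $\xi$ and $\beta z$ multiplied by tensor powers of $F_t$. We keep the same names for the new objects, and rescale the $u_a$ and $\xi$ by a common factor so that $\|u_0\|=1$. With $\kappa=2^t$, all these vectors and operators have norm at most $\kappa^{O(1)}$, while $\|\xi\|$ and $\|\beta z\|$ are at least $\kappa^{-O(1)}$.

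\smallskip\noindent{\it Step 4: a seed.}
Let $\Omega=u_0^{\otimes M}$. For $1\leq a\leq q$, let $w_a$ be the sum of the $M$ vectors obtained from $\Omega$ by replacing one factor with $u_a$. Put $\bar J=\frac1M\sum_{x=1}^M(R_0^\dagger R_0)_x$, whose mean in $\Omega$ is $\|\xi\|^2$. Let $\Pi$ be the spectral projection for $\bar J\geq\|\xi\|^2/2$. By Hoeffding's inequality, we can choose $M=\kappa^{O(1)}$ so that $\|\Omega-\Pi\Omega\|\leq e^{-2\kappa}$.

For $a,a'\geq1$, Eq.(\ref{eq_herald}) gives $R_0^\dagger R_au_0=0$ and $R_0^\dagger R_au_{a'}=\delta_{aa'}R_0^\dagger R_0u_0$. So the local operators
$$L_a=\bar J^{-1}\Pi\,\frac1M\sum_{x=1}^M(R_0^\dagger R_a)_x$$
satisfy $L_aw_{a'}=\delta_{aa'}\Pi\Omega$. Define
$$\psi=\sum_ax_a\otimes w_a,\qquad g=\sum_a\gamma_a\otimes L_a,\qquad\phi=g\psi=z\otimes\Pi\Omega .$$
By Eq.(\ref{eq_mixed}), $(\beta\otimes I)\psi=0$ and $\|(\beta\otimes I)\phi\|\geq\kappa^{-O(1)}$. The norms of $\psi,\phi,g,\beta$ are at most $\kappa^{O(1)}$, and consequently those of $\psi,\phi$ are at least $\kappa^{-O(1)}$. After normalization we have a $C$-seed with $C=\kappa^{O(1)}$.

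Let $\ell'=\ell+1+\ell M$. Then $\psi\in\cV_t^{\otimes\ell'}$, and $\phi$ is within $\kappa^{O(1)}e^{-2\kappa}$ of this space. In any unit vector of the span of the seed, the coefficient of $\phi$ has magnitude at most $\sqrt C$, as one sees by applying $Z$. So the span is $e^{-\kappa}$-close to $\cV_t^{\otimes\ell'}$ for large $t$. Since $\log^2C=O(t^2)$ and $\kappa=2^t$, Lemma~\ref{lem_robust} applies for large $t$ and gives $n\leq2^{O(t^2)}$.
\hfill $\Box$

\begin{corollary}\label{cor_gap}
For every nonsingular memory cell, either $T(n)$ is bounded or $T(n)=\Omega(\sqrt{\log n})$. If two nonsingular cells $\e$ and $\f$ have bounded lifetime, then so does $\e\otimes\f$.
\end{corollary}
{\it Proof.} The first statement combines Theorems~\ref{thm_easy} and \ref{thm_main}. These theorems also show that a nonsingular cell of bounded lifetime has an antidegradable power. So $\e^t\otimes\f^t$ is antidegradable for large $t$.
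\hfill $\Box$

We make three remarks on Theorem~\ref{thm_main}(2). First, the decoder need not be told the storage time, in keeping with the model of \cite{gfy}. The adjoint of $\e$ has an eigenvector $X$ with an eigenvalue $z$ satisfying $0<|z|<1$. Choose a state $\rho$ with $\tr(X\rho)\neq0$. For $0\leq t\leq T$, the numbers $\tr(X\e^t(\rho))=z^t\,\tr(X\rho)$ are at least $2^{-O(T)}$ apart. Hence $2^{O(T)}$ additional cells prepared in $\rho$ reveal $t$ with any fixed confidence. Secondly, these cells must have transient states. If the stationary state has full rank, then $\cK_t=B(\h)$ for large $t$, and $\cA$ splits. Thirdly, the rate $2^{-O(t^2)}$ cannot be seen in the coherent information of a small block of cells, as we now show.

\begin{theorem}\label{thm_block}
There is an absolute constant $\tau_0>0$ with the following property. Let $\n$ be a channel with input dimension $D\geq2$, and $\cR$ a constant channel. If $\|\n-\cR\|_\diamond\leq\tau$ and $0<\tau\log D\leq\tau_0$, then
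$$I(\n)\leq3\cdot2^{-1/(32\tau)}.$$
Consequently, for every mixing cell $\e$ there is $c>0$ such that $I\big((\e^t)^{\otimes k}\big)\leq2^{-2^{ct}}$ for all large $t$ and all $k\leq2^{ct}$.
\end{theorem}
{\it Proof.} Let $\rho$ attain $I(\n)\geq0$. Since $I(\rho,\cR)=-S(\rho)$, the Alicki--Fannes inequality \cite{af} gives $S(\rho)\leq4\tau\log D+2h_2(\tau)<1$ when $\tau_0$ is small. If $\rho$ is pure, then $I(\n)=0$. Otherwise $\rho=(1-\delta)\alpha+\delta\sigma$, where $\alpha$ is pure, $\sigma$ is a state orthogonal to it, and $0<\delta<1/2$. Let $\chi_{\rm out}$ and $\chi_{\rm env}$ be the Holevo quantities of this two-state ensemble after $\n$ and $\n^c$. Then $I(\n)=\chi_{\rm out}-\chi_{\rm env}+\delta I(\sigma,\n)$, and so
$$I(\n)\leq2(\chi_{\rm out}-\chi_{\rm env}).$$

The states $\n(\alpha)$ and $\n(\sigma)$ have purifications with overlap at least $1-\tau$. On their span, the mixture of these purifications has determinant at most $2\tau\delta$, so its smaller eigenvalue is at most $x=4\tau\delta$. By data processing, $\chi_{\rm out}\leq h_2(x)\leq x\log(e/x)$.

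Let $|\tilde\sigma\>$ and $|\tilde\alpha\>$ be purifications of $\sigma$ and $\alpha$. By Uhlmann's theorem, the root fidelity of $\n^c(\sigma)$ and $\n^c(\alpha)$ is $\|({\rm id}\otimes\n)(|\tilde\sigma\>\<\tilde\alpha|)\|_1$. This is at most $\tau$, because ${\rm id}\otimes\cR$ annihilates $|\tilde\sigma\>\<\tilde\alpha|$. Hence $\|\n^c(\sigma)-\n^c(\rho)\|_1\geq2(1-\delta)(1-\tau)\geq1/2$. The quantity $\chi_{\rm env}$ is at least $\delta$ times the relative entropy of these two states, so Pinsker's inequality gives $\chi_{\rm env}\geq\delta/8=x/(32\tau)$. The maximum of $x\log(e/x)-x/(32\tau)$ over $x>0$ is $2^{-1/(32\tau)}\log e$. This proves the first claim.

For a mixing cell, choose $c>0$ so that $\|\e^t-\mathcal P\|_\diamond\leq2^{-4ct}$ for large $t$, and apply the first claim with $\tau=2^{-3ct}$ and $D=d^k$.
\hfill $\Box$

Our last example shows the same separation for the channel of Leung and Watrous.

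\begin{example}\rm
For $0<p\leq1/2$, let $\n_p$ be the complement of the qubit depolarizing channel with Pauli error probability $p$. Its Stinespring isometry is $V=\sum_{j=0}^3\sqrt{p_j}\,|j\>\otimes\sigma_j$, where $\sigma_0=I$, $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices, and $(p_j)=(1-p,p/3,p/3,p/3)$. For a qubit operator $X$, the matrix of right multiplication by $X$ in the Pauli basis has norm $\|X\|$. Conjugating it by ${\rm diag}(\sqrt{p_j})$ gives a local $g_X$ with $g_XV=VX$ and $\|g_X\|^2\leq3\|X\|^2/p$. Taking $X=|1\>\<0|$ and $X=|0\>\<1|$, we see that $(V|0\>,V|1\>)$ is a reversible $(3/p)$-seed. Therefore
$$Q(\n_p)\geq2^{-O(\log^2(1/p))}.$$
The rate obtained in \cite{lw} is $2^{-\Theta(p^{-1}\log(1/p))}$ as $p\to0$. Moreover, $\|V-|0\>\otimes I\|\leq\sqrt{2p}$, so $\n_p^{\otimes k}$ is within $3k\sqrt p$ of a constant channel. By Theorem~\ref{thm_block}, $I(\n_p^{\otimes k})\leq2^{-p^{-1/4}}$ for all small $p$ and all $k\leq p^{-1/5}$.
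\end{example}

\section{Conclusion}
We constructed a recursive code that turns the exponentially small rate given by a support asymmetry into a quasi-polynomially small one. With it, we showed that a nonsingular mixing memory cell either becomes antidegradable, or lets $n$ copies keep a qubit for a time $\Omega(\sqrt{\log n})$. The noise algebra decides which case occurs. All other nonsingular cells have lifetime $\Theta(\log n)$ or infinite lifetime.

We have not closed the gap between $\sqrt{\log n}$ and $\log n$ for mixing cells. The square root arises because Lemma~\ref{lem_rec} uses about $\log C$ rounds, each costing a power of $C$. A concrete form of the question is whether $Q(\n_p)$ is bounded below by a power of $p$.

Theorem~\ref{thm_amp} applies to singular cells as well, but our classification does not cover them. We have also placed no restriction on the complexity of the encoder and decoder, which are assumed to be noiseless.

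\section*{Appendix: Proofs of Lemma~\ref{lem_alg} and Theorem~\ref{thm_main}(1)}
\noindent
{\it Proof of Lemma~\ref{lem_alg}.} Among all $r\geq1$ and $x\in\cK_r$, choose $x$ with the largest number of nonzero eigenvalues, counted with algebraic multiplicity. Suppose that $x$ is singular, and let $f\neq0$ be its spectral idempotent for the eigenvalue zero. By the Cayley--Hamilton theorem for the invertible map $\e^r$, the identity map is a linear combination of the $\e^{rj}$ with $j\geq1$. Comparing the ranges of the Choi matrices, we get $I\in\sum_{j\geq1}\cK_{rj}$. Since $\tr f\neq0$, some $w\in\cK_{rj}$ with $j\geq1$ has $\tr(fw)\neq0$. For small $\delta\neq0$, the eigenvalues of $x^j+\delta w\in\cK_{rj}$ that emerge from zero have sum $\delta\,\tr(fw)+O(\delta^2)\neq0$, and the other eigenvalues stay nonzero. This contradicts the choice of $x$. So $x$ is invertible.

The spaces $x^{-j}\cK_{rj}$ contain $I$ and increase with $j$. Hence they equal a fixed space $\cA$ for all $j\geq j_0$. For such $j$, the inclusion $\cK_{rj}x\subseteq\cK_{r(j+1)}$ gives $\cA x\subseteq x\cA$, with equality by dimension. Then $\cK_{rj}\cK_{rj}\subseteq\cK_{2rj}$ gives $\cA\cA\subseteq\cA$. Take $s=rj_0$ and $G=x^{j_0}$.
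\hfill $\Box$

\medskip
From now on, $\e$ is mixing, $\cK_t=G^t\cA=\cA G^t$ for all $t\geq1$, and $\cA$ splits. The space $\cW$ is invariant under the exchange of the two output factors, and under $W\mapsto(a\otimes a')Wa''$ for $a,a',a''\in\cA$. Let $\mathfrak W$ be the span of the maps $X\mapsto WXW'^\dagger$ with $W,W'\in\cW$. Let $\mathfrak A$ be the span of the maps $X\mapsto aXa'^\dagger$ with $a,a'\in\cA$. Under composition, $\mathfrak A$ is an algebra isomorphic to $\cA\otimes\overline{\cA}$. We write $\tr_1$ and $\tr_2$ for the partial traces on $\h\otimes\h$.

\begin{lemma}\label{lem_onto}
$\tr_2\mathfrak W=\mathfrak A$.
\end{lemma}
{\it Proof.} Write $W=\sum_jW_j\otimes|j\>$. Then $\tr_2(WXW'^\dagger)=\sum_jW_jXW_j'^\dagger$, and the invariance of $\cW$ shows that $\tr_2\mathfrak W$ is a two-sided ideal of $\mathfrak A$. Suppose that it is proper. Then it is annihilated by an irreducible representation of $\mathfrak A$, which has the form $\pi\otimes\overline{\pi'}$ for irreducible representations $\pi,\pi'$ of $\cA$.

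Let $U_\pi\subseteq\h$ be the span of the vectors $\sum_jf(\pi(W_j))|j\>$, where $W\in\cW$ and $f$ is a linear functional. It is nonzero because $\cA$ splits, and it is $\cA$-invariant because $(I\otimes a)\cW\subseteq\cW$. The identities $\sum_j\pi(W_j)\otimes\overline{\pi'(W'_j)}=0$ say that $U_\pi\perp U_{\pi'}$. As $\cK_t=\cA G^t$, the channel $\e^t$ maps states on $G^{-t}U_\pi$ to states on $U_\pi$, and likewise for $\pi'$. So every $\e^t$ has two orthogonal outputs, which is impossible for a mixing cell.
\hfill $\Box$

\medskip\noindent
{\it Proof of Theorem~\ref{thm_main}(1).} All maps below preserve Hermiticity, and $\leq$ is the CP order. Call a map with two outputs \emph{symmetric} if it is unchanged by the channel $\mathsf S$ that exchanges them. We construct a symmetric CP map with marginal $\e^k$ for large $k$.

Let $\omega(X)=\sum_WWXW^\dagger$, where $W$ runs over a finite spanning set of $\cW$ that is closed under the exchange. Then $\omega$ is symmetric, and $\pm\omega'\leq O(\|\omega'\|)\,\omega$ for all Hermiticity-preserving $\omega'\in\mathfrak W$. Since $\cA$ splits, the marginal $\m=\tr_2\omega$ has Kraus span $\cA$. So $\e\m$ and $\e$ have the same Kraus span. After rescaling $\omega$, the map $\cZ=\e-\e\m$ satisfies $0\leq\cZ\leq r\e$ for some $0<r<1$. Thus $0\leq\cZ^k\leq r^k\e^k$, and telescoping gives
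\begin{equation}\label{eq_tel}
\e^k=\big(\e^k\m+\cZ^k\big)+\sum_{j=1}^{k-1}\e^{k-j}\m\cZ^j .
\end{equation}
The $j$th term of the sum is the marginal of the symmetric CP map $(\e^{k-j}\otimes\e^{k-j})\,\omega\,\cZ^j$. It remains to treat the term in parentheses.

The space ${\rm span}(\cK_k^\dagger\cK_k)=(G^k)^\dagger\,{\rm span}(\cA^\dagger\cA)\,G^k$ contains ${\rm span}(\cA^\dagger\cA)$, because $a^\dagger a'=\sum_K(Ka)^\dagger(Ka')$ when $K$ runs over the Kraus operators of $\e^k$. By dimension, the two spaces are equal. Hence the functional $\tr\circ\cZ^k$, whose norm is $O(r^k)$, belongs to $\tr\circ\mathfrak A$. By Lemma~\ref{lem_onto}, this space equals $\tr\circ\mathfrak W$. Apply a fixed linear right inverse of $\omega'\mapsto\tr\circ\omega'$, and take the symmetric, Hermiticity-preserving part of the result. This gives a symmetric $\omega_k\in\mathfrak W$ with
$$\tr\circ\omega_k=\tr\circ\cZ^k,\qquad\pm\omega_k\leq O(r^k)\,\omega .$$
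Put $\Delta=\cZ^k-\e^k\,\tr_2\omega_k$. Then $\tr\circ\Delta=0$. Since $\e^k\m\leq\e^k$, we also have $\pm\Delta\leq O(r^k)\,\e^k$.

By Lemma~\ref{lem_onto}, we can fix a Hermiticity-preserving $\omega_*\in\mathfrak W$ with $\tr_2\omega_*={\rm id}$. Consider the symmetric map
$$\Lambda=(\e^k\otimes\e^k)(\omega+\omega_k)+(\Delta\otimes\e^k)\,\omega_*+\mathsf S\,(\Delta\otimes\e^k)\,\omega_* .$$
The last term vanishes under $\tr_2$, because $\tr\circ\Delta=0$. Therefore
$$\tr_2\Lambda=\e^k\m+\e^k\,\tr_2\omega_k+\Delta=\e^k\m+\cZ^k .$$
Finally, $\pm\alpha\leq A$ and $\pm\beta\leq B$ imply $\pm\alpha\beta\leq AB$ for composable maps, since
$$2(AB\pm\alpha\beta)=(A+\alpha)(B\pm\beta)+(A-\alpha)(B\mp\beta).$$
It follows that $\pm(\Delta\otimes\e^k)\omega_*\leq O(r^k)(\e^k\otimes\e^k)\omega$. The right-hand side is symmetric, so it also bounds the last term of $\Lambda$. Thus $\Lambda\geq(1-O(r^k))(\e^k\otimes\e^k)\omega\geq0$ for large $k$. By Eq.(\ref{eq_tel}), $\e^k$ is antidegradable, and $T(n)<k$ for all $n$.
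\hfill $\Box$

\end{document}
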